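# LEAST SQUARES DOMAIN DECOMPOSITION ALGORITHMS WITH CYCLIC WEIGHTS AND THEIR CONVERGENCE WITHOUT COERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel nonoverlapping algorithm that minimizes a weighted sum of the $L^2$ mismatches of Dirichlet and Neumann data. We treat linear second order systems with bounded measurable coefficients, discretized by linear elements on uniformly refined meshes. From a continuous initial iterate, a suitable cycle of scalar weights gives accuracy $\varepsilon$ in $O(\log(H/h)\log(1/\varepsilon))$ iterations. Cross points are allowed, and symmetry and coercivity are replaced by uniform stability of the global problem and of the subdomain Dirichlet and Robin problems. For uniquely solvable problems with a pointwise elliptic principal part, a coarse space makes the bound independent of the number of subdomains, once $H$ is below a threshold independent of $h$. For the algorithm without a coarse space, an example shows that no choice of weights improves the order $\log(H/h)$.

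**Key words.** domain decomposition, optimization, least squares, indefinite problems, cross points, coarse space

**AMS subject classifications.** 65N55, 65N30, 65K10, 65F10

## 1. Introduction.

Nonoverlapping domain decomposition methods couple subdomain solvers through data exchanged on the interfaces [20, 24]. In the optimization based approach [9, 10, 14], one minimizes a functional that measures the violation of the interface conditions. No energy principle is involved, so the approach is a natural candidate for nonsymmetric and indefinite problems. Its most convenient form uses $L^2$ norms on the interfaces. These norms are badly scaled, and little is known about the resulting rate of convergence.

Our model problem is the following. Let $\Omega\subset\mathbf R^d$, $d=2,3$, be a bounded Lipschitz polyhedron, and let $H^1_D(\Omega)$ consist of the complex scalar or vector valued $H^1$ functions vanishing on a part $\Gamma_D$ of the boundary. Given $f\in L^2(\Omega)$ and a matrix function $\mathcal A\in L^\infty(\Omega)$, we seek $U\in H^1_D(\Omega)$ such that

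$$a(U,\Phi):=\int_\Omega \mathcal A\,(U,\nabla U)\cdot\overline{(\Phi,\nabla\Phi)}=(f,\Phi)_{L^2}\qquad\forall\,\Phi\in H^1_D(\Omega).\tag{1.1}$$

This includes convection-diffusion equations, the heterogeneous Helmholtz equation, and time-harmonic elasticity. A boundary impedance term with a piecewise constant coefficient is also included, since it can be written as $\int_\Omega\operatorname{div}(B\,U\cdot\bar\Phi)$ with a Raviart–Thomas field $B$.

Du [9] introduced algorithms in which the solution on each subdomain $\Omega_i$ is updated by minimizing

$$\delta\,\|U_i-\lambda\|^2+\|\partial_{n_i}U_i-g_i\|^2,\tag{1.2}$$

where $\lambda$ and $g_i$ are formed from the previous iterate. He showed that particular norms in (1.2) reproduce the Dirichlet–Neumann and Robin methods, and that $L^2$ norms give a new algorithm. For the Poisson equation on two subdomains, he proved convergence of its sequential version under a regularity assumption and without a rate. He asked which weights give the best rate, and he proposed dynamic parameters, many subdomains, coarse spaces, and non-self-adjoint problems for further study.

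We address these questions for the parallel version with $L^2$ norms. Let $H$ and $h$ be the coarse and fine mesh sizes, and let the initial iterate be continuous. We prove the following.

1. Fix the partition. Suppose that the discrete global problem and the subdomain Dirichlet and Robin problems are uniformly stable (Assumption 1). If $\delta$ runs through a suitable geometric cycle, then $O(\log(H/h)\log(1/\varepsilon))$ iterations reduce the $H^1$ error by the factor $\varepsilon$ (Theorem 4.2).
2. Suppose that (1.1) is uniquely solvable and has a pointwise elliptic principal part. With a coarse space, the same bound holds for shape regular partitions, uniformly in the number of subdomains, provided $H\le H_0$. The threshold $H_0$ does not depend on $h$ (Theorem 5.2).
3. For a diffusion problem on two squares, the algorithm of item 1 needs at least of order $\log(H/h)$ iterations for a certain fixed error reduction, whatever the weights. With a constant weight it needs at least of order $H/h$ (Theorem 6.1).

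The closest earlier results concern the Robin methods of Lions [17] and Després [8]. For coercive problems and one optimized parameter, the iteration count grows like $h^{-1/2}$ [12, 18]. On two subdomains, two parameters and relaxation can remove this growth [4]. Gander and Golub [13] carried the parameter cycles of the alternating direction method over to the Robin method and obtained an arbitrarily weak dependence on $h$, using Fourier analysis on two subdomains. We borrow the idea of a geometric cycle from this tradition; see [25] for a classical noncommutative case.

For wave problems, the known estimates for local impedances deteriorate like a power of $h$. Uniform rates have been obtained with nonlocal impedances [6] and, at cross points, a nonlocal exchange operator [5, 20]. BDDC and FETI-DP need $O(\log(H/h))$ conjugate gradient steps in the symmetric positive definite case [24], and polylogarithmic GMRES estimates are known for some indefinite problems on small subdomains [16]. A smallness condition on $H$ already appears in the overlapping theory [3]. We know of no earlier bound of order $\log(H/h)$ for indefinite problems and a nonoverlapping method with pointwise exchange of interface data.

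The main difficulty is that the iteration operators for different weights do not commute, and each is nonexpansive in a different norm. A product of $\log(H/h)$ bounded factors could grow like a power of $H/h$. We show that repeated steps with one weight remove a band of interface frequencies and leave a bounded remainder at the two edges of the band. The rising half of our cycle is shifted so that it removes the remainders left by the falling half.

Section 2 formulates the optimization problem. Section 3 gives the algorithm and proves its convergence under four structural conditions, which are verified in section 4. The coarse space is added in section 5, the lower bounds are proved in section 6, and section 7 contains closing remarks.

## 2. Formulation of the optimization problem.

Let $\mathcal T_0$ be a shape regular, quasi-uniform simplicial mesh of size $H\le1$ such that $\Gamma_D$ is a union of faces. We partition $\Omega$ into at least two connected Lipschitz subdomains $\Omega_i$, each consisting of a bounded number of elements of $\mathcal T_0$. This bound and the mesh constants are called the *shape data*. Standard uniform refinement gives meshes $\mathcal T_1,\dots,\mathcal T_J$, $J\geq1$, and we put $h=2^{-J}H$. The intermediate meshes are used only in the proofs.

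Let $V_\ell$ be the space of functions that, on each $\Omega_i$, are continuous, piecewise linear on $\mathcal T_\ell$, and zero on the faces of $\Omega_i$ in $\Gamma_D$. Put $V=V_J$, $V^h=V\cap H^1_D(\Omega)$, and $V^h_\ell=V_\ell\cap V^h$. We extend $a$ to $V$ by summing over the subdomains. The broken $H^1$ norm and seminorm are written $\|\cdot\|_V$ and $|\cdot|_V$.

Let $\Gamma_i$ be the union of the closed faces of $\partial\Omega_i$ not contained in $\partial\Omega$. Define

$$\gamma U=(U_i|_{\Gamma_i})_i,\qquad \Lambda_\ell=\gamma V_\ell,\qquad\Lambda=\Lambda_J,\qquad V^0=\ker\gamma\subset V^h .$$

On $\Lambda$ we use an inner product $(\cdot,\cdot)$, with norm $\|\cdot\|$, that is a sum of subdomain terms and is uniformly equivalent to $H^{-1}\sum_i\int_{\Gamma_i}u_i\cdot\bar v_i$. Let

$$X=\gamma V^h,\qquad Y=X^\perp,$$

and let $P$ and $P^\perp$ be the orthogonal projections onto $X$ and $Y$. With a lumped mass matrix, $P$ is a weighted average at each interface node off $\Gamma_D$, cross points included.

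We call $U\in V$ a *subdomain solution* if $a(U,\Phi)=(f,\Phi)_{L^2}$ for all $\Phi\in V^0$. Its flux $q(U)\in\Lambda$ is defined by

$$(q(U),\gamma\Phi)=a(U,\Phi)-(f,\Phi)_{L^2}\qquad\forall\,\Phi\in V.$$

Such a $U$ is the Galerkin solution $U^h\in V^h$ of (1.1) exactly when $\gamma U\in X$ and $q(U)\in Y$. We therefore minimize

$$\mathcal J^\delta(U,\lambda,g)=\delta\|\gamma U-\lambda\|^2+\|q(U)-g\|^2$$

over subdomain solutions $U$ and pairs $(\lambda,g)\in X\times Y$.

**ASSUMPTION 1.** *The following forms satisfy inf-sup conditions in $\|\cdot\|_V$, uniformly in $h$:*

- (a) *$a$ on $V^h\times V^h$;*
- (b) *$a$ on $V^0\times V^0$;*
- (c) *$a(U,\Phi)+\sum_i\kappa_i\int_{\Gamma_i}U_i\cdot\bar\Phi_i$ on $V\times V$, for some fixed numbers $\kappa_i$.*

The numbers $\kappa_i$ do not enter the algorithm. Assumption 1 holds for small $h$ whenever Gårding's inequality holds on the subdomains and both (1.1) and the subdomain problems with Dirichlet data on $\Gamma_i$ are uniquely solvable. Indeed, the Robin problems are then uniquely solvable for large $\kappa_i>0$. Otherwise, normalized null functions would converge along a subsequence, as $\kappa_i\to\infty$, to a Dirichlet null function. Galerkin approximations of injective, coercive plus compact forms are uniformly stable for small $h$; see [21, 22].

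By (b), each $u\in\Lambda$ has a unique extension $\mathcal Ru\in V$ with $a(\mathcal Ru,\Phi)=0$ for all $\Phi\in V^0$. The Steklov–Poincaré operator $S:\Lambda\to\Lambda$ is given by

$$(Su,\gamma\Phi)=a(\mathcal Ru,\Phi)\qquad\forall\,\Phi\in V.$$

Its adjoint $S^*$ is the Steklov–Poincaré operator of the adjoint form.

## 3. The algorithm and its convergence.

### 3.1. Parallel iteration with cyclic weights.

The initial iterate $U^0$ is a subdomain solution in $V^h$, for instance the one with $\gamma U^0=0$. The iteration is that of [9, section 5.1] with $L^2$ norms.

**Parallel least squares algorithm.**

For $n=0,1,2,\dots$

*Step 0.* Set $\lambda^n=P\gamma U^n$ and $g^n=P^\perp q(U^n)$.

*Step 1.* Let $U^{n+1}$ minimize $\mathcal J^{\delta_n}(U,\lambda^n,g^n)$ over all subdomain solutions $U$.

Step 1 splits into independent subdomain problems. With an adjoint state $Z\in V$, its optimality system is, for all $\Phi\in V$,

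$$a(U,\Phi)-(\gamma Z,\gamma\Phi)=(f,\Phi)_{L^2}+(g^n,\gamma\Phi),\qquad a(\Phi,Z)+\delta_n(\gamma\Phi,\gamma U-\lambda^n)=0 .$$

We now choose the weights. Let $M\geq4$ be a power of $4$, and let $\bar c$ be the least integer with $M^{\bar c}\ge 2^J$. A *cycle* uses the weights $\delta=M^{2c}$ in the order

$$c=\bar c,\ \bar c-1,\ \dots,\ 1,\ 0,\ \tfrac12,\ \tfrac32,\ \dots,\ \bar c-\tfrac12,\tag{3.1}$$

each for $M^2$ consecutive iterations. For fixed $M$, a cycle has $(2\bar c+1)M^2=O(\log(H/h))$ iterations.

### 3.2. Orthogonality property.

Put $p=\sqrt\delta$, and give $\Lambda\times\Lambda$ the norm

$$\|(u,q)\|_{(p)}^2=p\|u\|^2+p^{-1}\|q\|^2 .$$

The Cauchy data $y=(u,Su)$ of an error $U^n-U^h=\mathcal Ru$ lie in the graph $\mathcal C$ of $S$. On errors, Step 0 is the orthogonal projection onto $X\times Y$, and Step 1 is the orthogonal projection $\Pi$ onto $\mathcal C$. The orthogonal complement of $X\times Y$ is $Y\times X$ for every $p$. The component of $y$ in this complement is the *residual*

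$$r=(\alpha,\beta)=(P^\perp u,PSu),$$

which consists of the Dirichlet jump and the flux jump. Since $y^{n+1}=y^n-\Pi r^n$, we have

$$r^{n+1}=(I-N)r^n,\tag{3.2}$$

where $N=N_p$ is the compression of $\Pi$ to $Y\times X$.

The map $R:y\mapsto r$ is a bijection from $\mathcal C$ to $Y\times X$ when $PS$ is invertible on $X$, as it will be below. Since $N=RR^*$, we have $0<N\le I$ and

$$\|N^{-1/2}r\|_{(p)}=\|y\|_{(p)} .\tag{3.3}$$

Let $\mathcal C^*$ be the graph of $S^*$. The isometry $(\lambda,g)\mapsto(-g/p,p\lambda)$ maps $X\times Y$ onto $Y\times X$ and $\mathcal C^*$ onto $\mathcal C^\perp$. Therefore

$$\|N^{1/2}r\|_{(p)}=\|\Pi r\|_{(p)}=\operatorname{dist}_{(p)}\big((\lambda,g),\mathcal C^*\big)\quad\text{if } r=(-g/p,p\lambda).\tag{3.4}$$

### 3.3. Structural conditions.

In the rest of this section, $\Lambda_0\subset\dots\subset\Lambda_J=\Lambda$ may be any chain of finite dimensional Hilbert spaces, $X$ any subspace, and $S$ any linear operator. Let $Q_\ell$ be the orthogonal projection onto $\Lambda_\ell$, with $\Lambda_{-1}=\{0\}$, and put

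$$K=\sum_{\ell=0}^J2^\ell(Q_\ell-Q_{\ell-1}),\qquad\|u\|_\sigma=\|K^\sigma u\| .$$

Define $L$ in the same way on $X$ from the chain $X_\ell=X\cap\Lambda_\ell$, and on $Y$ from the chain $Y_\ell=P^\perp\Lambda_\ell$. We impose the following conditions, with some $\theta>0$.

- **(A1)** $\operatorname{dist}(u,X_\ell)\lesssim\|P^\perp u\|$ for $u\in\Lambda_\ell$.
- **(A2)** $|(Su,v)|\lesssim2^{-\theta|k-\ell|}\,2^{(k+\ell)/2}\|u\|\|v\|$ for $u\in\Lambda_\ell$ and $v\in\Lambda_k$.
- **(A3)** $\|u\|_{1/2}\lesssim\|Su\|_{-1/2}+\|u\|$ for $u\in\Lambda$, and likewise for $S^*$.
- **(A4)** $\|\lambda\|_{1/2}\lesssim\sup_{0\ne\mu\in X}|(S\lambda,\mu)|/\|\mu\|_{1/2}$ for $\lambda\in X$.

These conditions hold for $S^*$ whenever they hold for $S$. Constants in this section depend only on $\theta$ and on the constants in (A1)–(A4). In particular, they do not depend on $J$, $p$, or $M$. We always take $p=2^k$ with an integer $k\ge0$, as is the case in (3.1).

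For any chain, any $\sigma\in[\frac14,\frac34]$, and any $u_\ell\in\Lambda_\ell$, summation of geometric series gives

$$\|u\|_\sigma^2\approx\sum_{\ell=0}^J4^{\sigma\ell}\operatorname{dist}(u,\Lambda_{\ell-1})^2,\qquad\Big\|\sum_\ell u_\ell\Big\|_\sigma^2\lesssim\sum_\ell4^{\sigma\ell}\|u_\ell\|^2 .\tag{3.5}$$

**LEMMA 3.1.** *Let $\sigma\in[\frac14,\frac34]$, and let $m(\xi)$ be $\xi^\sigma$, $\min(\xi,p)^\sigma$, or $\max(\xi,p)^\sigma$. Then:*

- (i) *$\|m(L)\lambda\|\approx\|m(K)\lambda\|$ for $\lambda\in X$.*
- (ii) *$\|m(L)P^\perp u\|\lesssim\|m(K)u\|$ for $u\in\Lambda$. Each $\alpha\in Y$ equals $P^\perp u$ for some $u$ with $\|m(K)u\|\lesssim\|m(L)\alpha\|$.*
- (iii) *$\|m(L)^{-1}Pq\|\lesssim\|m(K)^{-1}q\|$ for $q\in\Lambda$, and $\|m(L)^{-1}g\|\lesssim\|m(K)^{-1}g\|$ for $g\in Y$.*

*Proof.* Let $m(\xi)=\xi^\sigma$. For $\lambda\in X$, applying (A1) to $Q_\ell\lambda$ gives $\operatorname{dist}(\lambda,X_\ell)\approx\operatorname{dist}(\lambda,\Lambda_\ell)$. Thus (i) follows from (3.5). The first part of (ii) follows in the same way from $\operatorname{dist}(P^\perp u,Y_\ell)\le\operatorname{dist}(u,\Lambda_\ell)$.

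For the second part, split $\alpha$ into its eigencomponents $\alpha_\ell\in Y_\ell$ for $L$. By (A1), $\alpha_\ell=P^\perp u_\ell$ for some $u_\ell\in\Lambda_\ell$ with $\|u_\ell\|\lesssim\|\alpha_\ell\|$. Take $u=\sum u_\ell$ and use (3.5). The estimates in (iii) are dual to (i) and to the second part of (ii).

For $p=2^k\le2^J$, the operators $\min(K,p)$ and $\max(K,p)/p$ are those of the chains $\Lambda_0,\dots,\Lambda_{k-1},\Lambda$ and $\Lambda_k,\dots,\Lambda_J$. The same is true for $L$, and both chains satisfy (A1). For $p>2^J$, the two operators are $K$ and $I$. This covers the other choices of $m$. □

The next lemma uses the conjugation argument of Combes and Thomas [7].

**LEMMA 3.2.** *There is $t\in(0,\frac14]$ such that, for $|s|\le t$ and $u\in\Lambda$,*

$$\|Su\|_{-1/2+s}\lesssim\|u\|_{1/2+s},\tag{3.6}$$

$$\|u\|_{1/2+s}\lesssim\|Su\|_{-1/2+s}+\|u\|,\tag{3.7}$$

$$\|u\|_{1/2+s}\lesssim\|L^{1/2+s}P^\perp u\|+\|L^{-1/2+s}PSu\| .\tag{3.8}$$

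*The same estimates hold for $S^*$.*

*Proof.* By (A2), the $(k,\ell)$ block of $B=K^{-1/2}SK^{-1/2}$ with respect to the eigenspaces of $K$ has norm $\lesssim2^{-\theta|k-\ell|}$. For $|s|\le\theta/2$, Schur's test gives $\|B\|\lesssim1$ and

$$\|K^sBK^{-s}-B\|\lesssim\sum_{n\in\mathbf Z}|2^{sn}-1|\,2^{-\theta|n|}\lesssim|s| .$$

This proves (3.6). Applying (A3) to $K^su$, we get

$$\|u\|_{1/2+s}\lesssim\|Su\|_{-1/2+s}+|s|\,\|u\|_{1/2+s}+\|u\|_s .$$

Since $\|u\|_s\le\epsilon\|u\|_{1/2+s}+C_\epsilon\|u\|$ for every $\epsilon>0$, (3.7) follows for small $|s|$.

The operator $L^{-1/2}PSL^{-1/2}$ on $X$ has the same block bounds, because $X_\ell\subset\Lambda_\ell$. It has a bounded inverse by (A4) and Lemma 3.1(i), and so does its conjugate by $L^s$ for small $|s|$. This gives (3.8) for $u\in X$. For general $u$, use Lemma 3.1(ii) to choose $\tilde u$ with $P^\perp\tilde u=P^\perp u$ and $\|\tilde u\|_{1/2+s}\lesssim\|L^{1/2+s}P^\perp u\|$. Apply the preceding case to $u-\tilde u\in X$, and bound $PS\tilde u$ by Lemma 3.1(iii) and (3.6). □

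In particular, the error is measured by its residual:

$$|r|:=\big(\|L^{1/2}\alpha\|^2+\|L^{-1/2}\beta\|^2\big)^{1/2}\approx\|u\|_{1/2}.\tag{3.9}$$

### 3.4. The spectrum of one step.

We compare $N^{-1/2}$ with the operator

$$W(\alpha,\beta)=\big(\max(1,L/p)\,\alpha,\ \max(1,p/L)\,\beta\big).$$

The comparison says that the slowly decaying errors are Dirichlet jumps of high frequency and flux jumps of low frequency. Only fractional powers are compared. This is why the small amount of regularity in Lemma 3.2 is enough.

**LEMMA 3.3.** *For $0\le\sigma\le\frac12+\frac t2$ and $r\in Y\times X$,*

$$\|N^{-\sigma/2}r\|_{(p)}\approx\|W^\sigma r\|_{(p)} .$$

*Proof.* Put $\bar\sigma=\frac12+t$. We first prove

$$\|W^{\bar\sigma}r\|_{(p)}\lesssim\|r\|_{(p)}^{1-\bar\sigma}\,\|N^{-1/2}r\|_{(p)}^{\bar\sigma},\tag{3.10}$$

$$\|W^{-\bar\sigma}r\|_{(p)}\lesssim\|r\|_{(p)}^{1-\bar\sigma}\,\|N^{1/2}r\|_{(p)}^{\bar\sigma}.\tag{3.11}$$

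*Proof of* (3.10). Let $y=(u,q)\in\mathcal C$ have residual $r$. Write $G=\|y\|_{(p)}$ and $n_\sigma=\|W^\sigma r\|_{(p)}$. Then $n_0\le G$, $n_0\le n_{1/2}$, and $|r|\le n_{1/2}$. By (3.6) and (3.9), $\|u\|_{1/2}+\|q\|_{-1/2}\lesssim n_{1/2}$. Lemma 3.1, (3.6), (3.7), and $p\ge1$ give

$$\begin{aligned}
n_{\bar\sigma}&\lesssim n_0+p^{-t}\|u\|_{1/2+t}+p^t\|q\|_{-1/2-t}\\
&\lesssim n_0+p^{-t}\|q\|_{-1/2+t}+p^t\|u\|_{1/2-t}\\
&\le n_0+p^{-t}\|q\|^{2t}\|q\|_{-1/2}^{1-2t}+p^t\|u\|^{2t}\|u\|_{1/2}^{1-2t}\ \lesssim\ G^{2t}n_{1/2}^{1-2t}.
\end{aligned}$$

By Hölder's inequality, $n_{1/2}^{1+2t}\le n_0^{2t}n_{\bar\sigma}$. Combining the two bounds, we find

$$|r|\le n_{1/2}\lesssim\big(\|r\|_{(p)}\|y\|_{(p)}\big)^{1/2}.\tag{3.12}$$

Hence $n_{\bar\sigma}\lesssim n_0^{1-\bar\sigma}G^{\bar\sigma}$, which is (3.10) by (3.3).

*Proof of* (3.11). Write $r=(-g/p,p\lambda)$, $G=\|r\|_{(p)}$, and $j=\|N^{1/2}r\|_{(p)}\le G$. Let $y=(u,q)$ be the projection of $(\lambda,g)$ onto $\mathcal C^*$, and let $(\alpha,\beta)$ now denote the residual of $y$. By (3.4),

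$$\|(\lambda,g)-y\|_{(p)}=j,\qquad\|y\|_{(p)}\le G,\qquad\|(\alpha,\beta)\|_{(p)}\le j.$$

Estimate (3.12) for $S^*$ gives $|(\alpha,\beta)|\lesssim(jG)^{1/2}$.

Split $y=(u^\alpha,q^\alpha)+(u^\beta,q^\beta)$ into the elements of $\mathcal C^*$ with residuals $(\alpha,0)$ and $(0,\beta)$. Put $\eta=j^{\bar\sigma}G^{1-\bar\sigma}\ge j$. By (3.6) and (3.8) for $S^*$ and by interpolation,

$$\|u^\alpha\|_{1/2-t}+\|q^\alpha\|_{-1/2-t}\lesssim\|\alpha\|^{2t}\|L^{1/2}\alpha\|^{1-2t}\lesssim p^{-t}\eta,$$

$$\|u^\beta\|_{1/2+t}+\|q^\beta\|_{-1/2+t}\lesssim\|\beta\|^{2t}\|L^{-1/2}\beta\|^{1-2t}\lesssim p^{t}\eta .$$

Since $\min(1,\xi)^{\bar\sigma}$ is bounded by each of $1$, $\xi^{1/2-t}$, and $\xi^{1/2+t}$, we obtain

$$p^{1/2}\|\min(1,K/p)^{\bar\sigma}\lambda\|\le j+p^t\|u^\alpha\|_{1/2-t}+p^{-t}\|u^\beta\|_{1/2+t}\lesssim\eta,$$

$$p^{-1/2}\|\min(1,p/K)^{\bar\sigma}g\|\le j+p^t\|q^\alpha\|_{-1/2-t}+p^{-t}\|q^\beta\|_{-1/2+t}\lesssim\eta .$$

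By Lemma 3.1(i) and (iii), we may replace $K$ by $L$ on the left. The two left sides are then the norms of the two components of $W^{-\bar\sigma}r$. This proves (3.11).

Finally, let $\mathsf E_i$ and $\mathsf F_k$ be the spectral projections of $W$ and $N^{-1/2}$ for the intervals $[2^i,2^{i+1})$ and $[2^k,2^{k+1})$. Applying (3.10) and (3.11) on the range of $\mathsf F_k$ gives

$$\|\mathsf F_k\mathsf E_i\|_{(p)}=\|\mathsf E_i\mathsf F_k\|_{(p)}\lesssim2^{-\bar\sigma|i-k|}.$$

As $\sigma\le\bar\sigma-t/2$, Schur's test proves both inequalities of the lemma. □

### 3.5. Repeated steps with one weight.

Let $s=t/2$, $p=M^c$, and $T=(I-N)^{M^2}$. We choose a basis of $Y\times X$, orthonormal for $|\cdot|$, consisting of eigenvectors of $L$ in $Y$ and in $X$. We call these vectors $\alpha$-modes and $\beta$-modes. To a mode with eigenvalue $M^\xi$, where $0\le\xi\le\bar c$, we assign the number

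$$x=\xi-c-1\quad(\alpha\text{-modes}),\qquad x=c-\xi-1\quad(\beta\text{-modes}).$$

Functions of $x$ act as diagonal operators. In this notation, $W=\max(1,M^{x+1})$ and $\|r\|_{(p)}=|M^{-(x+1)/2}r|$. Let $\chi$ be the projection onto the modes with $x>0$, and set

$$\varphi(x)=\max(M^{-x/2},M^{sx}),\qquad\psi(x)=\begin{cases}M^{-s|x|},&x\ge-1,\\ M^{-s-(x+1)/2},&x\le-1.\end{cases}$$

**LEMMA 3.4.** *There is a constant $C_0$ such that $|\varphi(x)(Tr-\chi r)|\le C_0|\psi(x)r|$ for all $r\in Y\times X$.*

*Proof.* For $0\le\sigma\le\frac12+s$, put

$$[r]_\sigma=M^{1/2-\sigma}\|W^\sigma r\|_{(p)}=|M^{-x/2+\sigma\max(x,-1)}r| .$$

For $\nu,b\in[0,1]$ we have $(1-\nu)^{M^2}\le(M^2\nu)^{-b}$ and $1-(1-\nu)^{M^2}\le(M^2\nu)^b$. The spectral theorem for $N$ and Lemma 3.3 therefore give

$$[Tr]_\sigma\lesssim[r]_{\sigma'},\qquad[(I-T)r]_{\sigma'}\lesssim[r]_\sigma\qquad(0\le\sigma\le\sigma'\le\tfrac12+s).$$

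Write $e=Tr-\chi r=T(I-\chi)r-(I-T)\chi r$. Since $[\chi r]_0\le[\chi r]_{1/2-s}$, we get

$$|\varphi(x)e|\le[e]_0+[e]_{1/2+s}\lesssim[(I-\chi)r]_{1/2+s}+[\chi r]_{1/2-s}\lesssim|\psi(x)r| .\qquad\square$$

### 3.6. Convergence property.

Number the exponents in (3.1) as $c_1,\dots,c_{2\bar c+1}$, and let $x_k$ and $\chi_k$ belong to $c_k$. The stages $k\le\bar c+1$ are called *falling*, and the others *rising*. Let $r_0$ be the residual at the start of a cycle and $r_k$ the residual after stage $k$. We use the norm

$$\|r\|_*^2=M^{\bar c}\|\alpha\|^2+\|L^{-1/2}\beta\|^2\ge|r|^2 .$$

Put $\omega=M^{-s/2}$, and take $M$ so large that $\omega\le\frac12$. By Lemma 3.4,

$$r_k=\chi_kr_{k-1}+e_k,\qquad|\varphi(x_k)e_k|\le C_0\epsilon_k,\qquad\epsilon_k:=|\psi(x_k)r_{k-1}|,$$

and hence

$$r_k=\chi_k\cdots\chi_1r_0+\sum_{j\le k}\chi_k\cdots\chi_{j+1}e_j .\tag{3.13}$$

*Interaction between stages.* We claim that, on every mode and for $j<k$,

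$$\psi(x_k)\,\chi_{k-1}\cdots\chi_{j+1}\,\varphi(x_j)^{-1}\le M^{-s|c_k-c_j|}.\tag{3.14}$$

Note that $|x_k-x_j|=|c_k-c_j|$ and that $|c_k-c_{k-1}|\le1$. If $x_k\ge-1$, the left side is at most $M^{-s|x_k|-s|x_j|}$, which gives the claim. If $x_k<-1$, then $x_{k-1}<0$, so the left side vanishes unless $j=k-1$. In that case $\varphi(x_j)\ge M^{-(x_k+1)/2}$, and the left side is at most $M^{-s}$. This proves (3.14).

The $c_k$ are distinct multiples of $\frac12$. By Schur's test, the matrix with off-diagonal entries $M^{-s|c_k-c_j|}$ and zero diagonal has norm at most $4\omega$ on $\ell^2$.

*The initial residual.* Let $b_k=|\psi(x_k)\chi_{k-1}\cdots\chi_1r_0|$. All $\alpha$-modes have $x_1\le-1$. They contribute $M^{-s}M^{\bar c/2}\|\alpha_0\|$ to $b_1$ and are then removed by $\chi_1$.

A $\beta$-mode has $x_1\ge-1$, and it has $x_k>-1$ if it survives $\chi_{k-1}$. Its weight in $b_k$ is therefore at most $M^{-s|x_k|}$, and $\sum_kM^{-2s|x_k|}\lesssim1$. All $\beta$-modes are removed by $\chi_{\bar c+1}$. Thus

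$$\|b\|_{\ell^2}\lesssim\|r_0\|_*,\qquad b_k=0\ \text{ for rising }k .$$

By (3.13) and (3.14),

$$\epsilon_k\le b_k+C_0\sum_{j<k}M^{-s|c_k-c_j|}\epsilon_j.$$

If $8C_0\omega\le1$, this gives $\|\epsilon\|_{\ell^2}\le2\|b\|_{\ell^2}$. Using the same inequality once more for the rising stages, we get

$$\Big(\sum_{k\ \rm rising}\epsilon_k^2\Big)^{1/2}\le4C_0\omega\|\epsilon\|_{\ell^2}\lesssim\omega\|r_0\|_* .\tag{3.15}$$

*The final residual.* Take $k=2\bar c+1$ in (3.13), and write $r_k=(\alpha,\beta)$. The projection $\chi_k$ removes all $\alpha$-modes, so $\alpha$ comes from $e_k$ alone. On these modes, $\varphi(x_k)\ge M^{(\bar c-\xi)/2}$. Hence $M^{\bar c/2}\|\alpha\|\le C_0\epsilon_k$.

The projection of the first rising stage removes all $\beta$-modes, so $\beta$ comes only from the $e_j$ of the rising stages. On each mode, $\sum_j\varphi(x_j)^{-2}\lesssim1$. The Cauchy–Schwarz inequality, applied mode by mode, then gives

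$$\|L^{-1/2}\beta\|^2\lesssim\sum_{j\ \rm rising}\epsilon_j^2.$$

By (3.15), one cycle satisfies

$$\|r_{2\bar c+1}\|_*\lesssim M^{-s/2}\|r_0\|_* .$$

If the initial error $u^0$ lies in $X$, then $\alpha_0=0$ and $\|r_0\|_*=|r_0|$. In view of (3.9), we have proved the following.

**THEOREM 3.5.** *Assume* (A1)–(A4). *There are constants $C$ and $M_0$, depending only on $\theta$ and the constants in these conditions, with the following property. If $M\ge M_0$ is a power of $4$ and $u^0\in X$, then the error $u^{(k)}$ after $k$ cycles* (3.1) *satisfies*

$$\|u^{(k)}\|_{1/2}\le C\,2^{-k}\|u^0\|_{1/2}.\qquad\square$$

## 4. Convergence for the finite element problem.

### 4.1. Traces and extensions.

The constants in this subsection depend only on the shape data. Indeed, after dilation, each subdomain is the image of one of finitely many reference polyhedra under a piecewise affine map of bounded distortion. Let $\rho(x)$ be the distance from $x\in\Omega_i$ to $\Gamma_i$, measured along paths in $\bar\Omega_i$. We use three known facts.

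- *Multilevel splitting* [1, 19]. Each $U\in V$ is a sum of functions $U_\ell\in V_\ell$ with $\sum_\ell4^\ell H^{-2}\|U_\ell\|_{L^2}^2\lesssim|U|_V^2+H^{-2}\|U\|_{L^2}^2$.
- *Scott–Zhang interpolation* [23]. If $U\in V$ and $\gamma U\in\Lambda_\ell$, there is $U_\ell\in V_\ell$ with $\gamma U_\ell=\gamma U$ and $\|U_\ell\|_V\lesssim\|U\|_V$.
- *Hardy's inequality* [11, Theorem 3.2]. If $U\in V^0$, then $\|U/\rho\|_{L^2}\lesssim|U|_V$.

The first fact, the inverse inequality $\|\gamma U_\ell\|^2\lesssim2^\ell H^{-2}\|U_\ell\|_{L^2}^2$, and (3.5) give

$$\|\gamma U\|_{1/2}\lesssim|U|_V+H^{-1}\|U\|_{L^2}.\tag{4.1}$$

Fix $c_0$ so that the elements of $\mathcal T_\ell$ have diameter less than $c_02^{-\ell}H$. For $\tau\ge c_02^{-J}$, let $\Sigma_\tau$ be the union of the elements of $\mathcal T_J$ that contain a point with $\rho<\tau H$. This layer occupies a fraction $O(2^\ell\tau)$ of each element of $\mathcal T_\ell$. Therefore

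$$\|U_\ell\|_{V(\Sigma_\tau)}^2\lesssim2^\ell\tau\,\|U_\ell\|_V^2\qquad\forall\,U_\ell\in V_\ell,\tag{4.2}$$

where the norm on the left is restricted to $\Sigma_\tau$.

For $u\in\Lambda_\ell$, let $\mathcal E_\ell u\in V_\ell$ be the extension that vanishes at the nodes off the $\Gamma_i$. It is supported in $\Sigma_\tau$ with $\tau=c_02^{-\ell}$, and scaling gives

$$|\mathcal E_\ell u|_V+H^{-1}\|\mathcal E_\ell u\|_{L^2}\lesssim2^{\ell/2}\|u\|.$$

As in [15], put $\mathcal Eu=\sum_\ell\mathcal E_\ell(Q_\ell-Q_{\ell-1})u$. By (4.2), the cosine of the $H^1$ angle between the terms $k$ and $\ell$ is $O(2^{-|k-\ell|/2})$. Hence

$$\gamma\mathcal Eu=u,\qquad\|\mathcal Eu\|_V\lesssim\|u\|_{1/2}.\tag{4.3}$$

Let $[u]$ denote the jump across a face $F$ of $\mathcal T_0$ shared by two subdomains. For $u\in\Lambda_\ell$, define $\lambda\in X_\ell$ node by node: it is zero on $\Gamma_D$, and elsewhere it takes the value of one of the adjacent subdomains. The elements around a node are connected through faces containing that node. At a node of $\Gamma_D$, one of them has a Dirichlet face containing the node. Thus each nodal value of $u-\lambda$ is a sum of boundedly many jumps at that node. Elements of $X$ have no jumps, and so

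$$\operatorname{dist}(u,X_\ell)^2\lesssim H^{-1}\sum_F\|[u]\|_{L^2(F)}^2\lesssim\|P^\perp u\|^2 .\tag{4.4}$$

This is (A1).

### 4.2. Decay between levels.

Condition (A2) needs no smoothness of the coefficients. It follows from Widman's hole-filling argument [26], with an inf-sup condition in place of ellipticity.

**LEMMA 4.1.** *Under Assumption* 1(b), *there is $\theta\in(0,\frac12)$ such that*

$$|(Su,v)|\lesssim2^{-\theta(k-\ell)}\,2^{k/2}\,\|\mathcal Ru\|_V\|v\|\qquad\forall\,u\in\Lambda_\ell,\ v\in\Lambda_k,\ k\ge\ell .$$

*The constant and $\theta$ depend only on the shape data, $\|\mathcal A\|_{L^\infty}$, and the inf-sup constant in* (b).

*Proof.* Let $U=\mathcal Ru$, normalized by $\|U\|_V=1$. Let $U_\ell$ be its Scott–Zhang interpolant, and put $Z=U-U_\ell\in V^0$. For a set $D$, write

$$\langle Z\rangle_D^2=\int_D\big(|\nabla Z|^2+\rho^{-2}|Z|^2\big),\qquad I(\tau)=\langle Z\rangle^2_{\Sigma_\tau}.$$

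Hardy's inequality gives $I(\tau)\lesssim1$.

Let $\zeta=\min(1,\max(0,3-\rho/(\tau H)))$. For $\Phi\in V^0$, let $\Phi^\zeta\in V^0$ be the nodal interpolant of $\zeta\Phi$. Then $\Phi^\zeta=\Phi$ on $\Sigma_\tau$, and $\Phi^\zeta=0$ outside $\Sigma_{3\tau}$. On $D=\Sigma_{3\tau}\setminus\Sigma_\tau$ we have $\tau H\le\rho\le4\tau H$, so elementwise scaling gives $\langle\Phi^\zeta\rangle_D\lesssim\langle\Phi\rangle_D$. By Hardy's inequality, $\|\Phi^\zeta\|_V\lesssim\|\Phi\|_V$.

The integrands of $a(Z^\zeta,\Phi)$ and $a(Z,\Phi^\zeta)$ agree outside $D$. Moreover, $a(Z,\Phi^\zeta)=-a(U_\ell,\Phi^\zeta)$. Using (4.2), we obtain

$$|a(Z^\zeta,\Phi)|\lesssim\big(\langle Z\rangle_D+(2^\ell\tau)^{1/2}\big)\|\Phi\|_V .$$

Hardy's inequality and Assumption 1(b) now yield

$$I(\tau)\lesssim\|Z^\zeta\|_V^2\lesssim I(3\tau)-I(\tau)+2^\ell\tau .$$

Hence $I(\tau)\le\vartheta I(3\tau)+2^\ell\tau$ for some $\vartheta\in(\frac13,1)$. Iterating until $2^\ell\tau$ reaches $1$ gives $I(\tau)\lesssim(2^\ell\tau)^{2\theta}$, with $2\theta=\log_3(1/\vartheta)$.

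Together with (4.2), this shows that $\|U\|_{V(\Sigma_\tau)}\lesssim(2^\ell\tau)^\theta$. It remains to take $\tau=c_02^{-k}$ and to use $(Su,v)=a(U,\mathcal E_kv)$. □

### 4.3. Convergence of the algorithm.

Fix the problem and the partition, and let constants depend on them. By Assumption 1(b), (4.1), and (4.3),

$$\|\mathcal Ru\|_V\approx\|u\|_{1/2}.$$

For $u\in\Lambda_\ell$ we have $\|u\|_{1/2}\le2^{\ell/2}\|u\|$. Lemma 4.1 and its version for the adjoint form therefore give (A2). Assumption 1(c) and (4.1) give

$$\|u\|_{1/2}\lesssim\sup_{0\ne\Phi\in V}\frac{|(Su,\gamma\Phi)|+\|u\|\|\gamma\Phi\|}{\|\Phi\|_V}\lesssim\|Su\|_{-1/2}+\|u\|,$$

and likewise for $S^*$. This is (A3). If $\lambda\in X$, then $\mathcal R\lambda\in V^h$, so Assumption 1(a) and (4.1) give (A4). Theorem 3.5 now yields our first main result.

**THEOREM 4.2.** *Fix the problem and the partition, and let Assumption* 1 *hold. There are constants $C$ and $M_0$, independent of $h$, with the following property. If $M\ge M_0$ is a power of $4$ and $U^0\in V^h$ is a subdomain solution, then the iterate $U^{(k)}$ after $k$ cycles satisfies*

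$$\|U^{(k)}-U^h\|_V\le C\,2^{-k}\|U^0-U^h\|_V .$$

*For fixed $M$, a reduction by the factor $\varepsilon\le\frac12$ thus takes $O(\log(H/h)\log(1/\varepsilon))$ iterations.* □

## 5. Algorithms with a coarse space.

We now fix problem (1.1) and let the partition vary, with bounded shape data. Assumption 1 is replaced by the following.

**ASSUMPTION 2.** *Problem* (1.1) *is uniquely solvable. There is $\mu_0>0$ such that $\operatorname{Re}\,\mathcal A(x)(0,\xi)\cdot\overline{(0,\xi)}\ge\mu_0|\xi|^2$ for almost every $x$ and all $\xi$.*

Constants in this section depend only on $\mu_0$, $\|\mathcal A\|_{L^\infty}$, and the shape data. The threshold $H_0$ may also depend on the problem. Assumption 2 gives

$$\operatorname{Re}a(U,U)\ge\tfrac12\mu_0|U|_V^2-C\|U\|_{L^2}^2\qquad\forall\,U\in V.\tag{5.1}$$

Since $\|U\|_{L^2}\lesssim H|U|_V$ on $V^0$, Assumption 1(b) holds uniformly for small $H$.

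### 5.1. The algorithm.

Let $Y_c$ be the orthogonal complement in $\Lambda$ of the functions whose jumps have mean zero on every coarse interface face $F$. Then $Y_c\subset Y$. We call a subdomain solution *balanced* if

$$\gamma U\perp Y_c,\qquad q(U)\perp X_0=\gamma V_0^h .$$

Constraints of this kind are familiar from BDDC and balancing methods [24].

**Two-level least squares algorithm.**

Let $U^0\in V^h$ be a balanced subdomain solution. For $n=0,1,2,\dots$

*Step 0.* Set $\lambda^n=P\gamma U^n$ and $g^n=P^\perp q(U^n)$.

*Step 1.* Minimize $\mathcal J^{\delta_n}(U,\lambda^n+\lambda_0,g^n+g_0)$ over balanced subdomain solutions $U$ and pairs $(\lambda_0,g_0)\in X_0\times Y_c$. Let $U^{n+1}$ be the minimizing $U$.

In Step 1, the subdomains are coupled only through $\lambda_0$, $g_0$, and the multipliers of the constraints. The number of these unknowns is bounded by a constant times the number of subdomains. A suitable $U^0$ is obtained from Dirichlet solves and one Galerkin correction in $X_0$.

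### 5.2. Coercivity on balanced errors.

Let $U\in V$ have jumps of mean zero on all $F$. As in [2], there is $\tilde U\in V_0^h$ with

$$H^{-1}\|U-\tilde U\|_{L^2}+|U-\tilde U|_V\lesssim|U|_V.\tag{5.2}$$

To see this, let $\bar U$ be zero on the subdomains with a Dirichlet face and the mean of $U$ on each of the others. The Poincaré–Friedrichs and trace inequalities, together with the zero means, give

$$H^{-2}\|U-\bar U\|_{L^2}^2+H^{-1}\sum_F\|[\bar U]\|^2_{L^2(F)}\lesssim|U|_V^2 .$$

By (4.4), there is $\lambda\in X_0$ with $\|\lambda-\gamma\bar U\|\lesssim|U|_V$. Take $\tilde U=\bar U+\mathcal E_0(\lambda-\gamma\bar U)$.

The following duality argument adapts that of Schatz and Wang [22] to broken functions.

**LEMMA 5.1.** *There is $H_0>0$, independent of $h$, such that the following holds for $H\le H_0$. If $U\in V$, $\gamma U\perp Y_c$, and $a(U,\Phi)=0$ for all $\Phi\in V_0^h$, then $\operatorname{Re}a(U,U)\gtrsim\|U\|_V^2$. The same holds for the adjoint form.*

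*Proof.* Normalize $\|U\|_{L^2}=1$. By (5.1), it suffices to show that $1\le o(1)\|U\|_V$ as $H\to0$, uniformly in $U$ and $h$.

By the Fredholm alternative, there is $Z\in H^1_D(\Omega)$ with $a(\Phi,Z)=(\Phi,U)_{L^2}$ for all $\Phi\in H^1_D(\Omega)$. These functions $Z$ lie in a fixed compact subset of $H^1_D(\Omega)$. With $e=\tilde U-U$ and any $Z_0\in V_0^h$,

$$1=-(e,U)_{L^2}+a(e,Z)+a(U,Z-Z_0).$$

The first term is $O(H)|U|_V$ by (5.2). By compactness, the last term is $o(1)\|U\|_V$ for a suitable $Z_0$.

The middle term equals $\int e\cdot\bar\sigma_0+\int\nabla e\cdot\bar\sigma$, where $(\sigma_0,\sigma)=\mathcal A^*(Z,\nabla Z)$ ranges over a compact subset of $L^2$. The part with $\sigma_0$ is $O(H)|U|_V$. For $\sigma'\in C_c^\infty(\Omega)$, we integrate by parts on each subdomain. Since $[e]$ has mean zero on each $F$, we may subtract the mean of $\sigma'$ in the face integrals. With (5.2), this gives

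$$\Big|\int\nabla e\cdot\bar\sigma'\Big|\lesssim H\|\sigma'\|_{H^1}|U|_V .$$

For any $\epsilon>0$, the compact set of fields $\sigma$ has a finite $\epsilon$-net in $L^2$ consisting of such $\sigma'$. Since $|e|_V\lesssim|U|_V$, the middle term is $o(1)|U|_V$. The adjoint form satisfies the same hypotheses. □

In particular, $U^h$ exists and is unique for $H\le H_0$, and it is balanced.

### 5.3. The convergence.

Set

$$\Lambda'=(X_0\oplus Y_c)^\perp,\qquad X'=X\cap\Lambda',\qquad\Lambda'_\ell=\Lambda_\ell\cap\Lambda',$$

and let $\pi$ be the orthogonal projection onto $X_0$. The projection $P$ leaves $\Lambda'$ invariant and restricts there to the projection onto $X'$.

For $u'\in\Lambda'$, there is a unique $\hat u\in u'+X_0$ with $S\hat u\perp X_0$. Indeed, if $u'=0$, then Lemma 5.1 applies to $U=\mathcal R\hat u$ and $a(U,U)=(S\hat u,\hat u)=0$, so $\hat u=0$. Existence follows since the system is square. Define $S':\Lambda'\to\Lambda'$ by

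$$(S'u',v')=(S\hat u,v')\qquad\forall\,v'\in\Lambda'.$$

The same construction with $S^*$ gives $(S')^*$, because $X_0$ may be added to either argument.

The errors of balanced subdomain solutions are exactly the functions $\mathcal R\hat u$. Their Cauchy data differ from $(u',S'u')$ by an element of $X_0\times Y_c$, and the minimization over $(\lambda_0,g_0)$ removes these components. Thus the two-level algorithm is the iteration of section 3.2 for $(\Lambda',X',S')$. We check (A1)–(A4) for these data.

*Norms.* The $\|\cdot\|_{1/2}$ norms of the chains $\Lambda'_\ell$ and $\Lambda_\ell$ are equivalent on $\Lambda'$. By (3.5), it is enough to show that $\operatorname{dist}(u',\Lambda'_\ell)\lesssim\operatorname{dist}(u',\Lambda_\ell)$ for $\ell\ge2$.

Let $v=Q_\ell u'$. Each face $F$ has an interior node in $\mathcal T_2$. Using the basis function of this node on one side of $F$, we construct $w\in\Lambda_2$ with the same mean jumps as $v$. These are also the mean jumps of $v-u'$, so $\|w\|\lesssim\|v-u'\|$. Then $(I-\pi)(v-w)$ lies in $\Lambda'_\ell$, and its distance from $u'$ is $\lesssim\|v-u'\|$.

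*Condition* (A1). If $u'\in\Lambda'_\ell$ and $\lambda\in X_\ell$, then $(I-\pi)\lambda\in X'\cap\Lambda'_\ell$ is at least as close to $u'$ as $\lambda$ is. So (A1) follows from (4.4).

*Conditions* (A3) *and* (A4). Let $U=\mathcal R\hat u$. Then

$$a(U,U)=(S'u',u')=a(U,\mathcal Eu').$$

Lemma 5.1 and (4.3) give $\|U\|_V\lesssim\|u'\|_{1/2}$. Conversely, $u'=(I-\pi)\gamma(U-\tilde U)$, and $\|\pi v\|_{1/2}=\|\pi v\|\le\|v\|_{1/2}$ for all $v$. Hence (4.1) and (5.2) give $\|u'\|_{1/2}\lesssim|U|_V$. Therefore

$$\operatorname{Re}(S'u',u')\gtrsim\|\mathcal R\hat u\|_V^2\approx\|u'\|_{1/2}^2,\tag{5.3}$$

which implies (A3) and (A4).

*Condition* (A2). If $u'\in\Lambda'_\ell$, then $\hat u\in\Lambda_\ell$, and $\|\mathcal R\hat u\|_V\lesssim2^{\ell/2}\|u'\|$ by (5.3). Lemma 4.1 gives (A2) for $k\ge\ell$, and the adjoint construction gives it for $k<\ell$.

Finally, $U^0\in V^h$ means that the initial $u'$ lies in $X'$. Theorem 3.5 and (5.3) give our second main result.

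**THEOREM 5.2.** *Let Assumption* 2 *hold. There is $H_0>0$, depending on the problem and the shape data but not on $h$, such that the two-level algorithm is well defined for $H\le H_0$. There are also constants $C$ and $M_0$, depending only on $\mu_0$, $\|\mathcal A\|_{L^\infty}$, and the shape data, with the following property. If $H\le H_0$ and $M\ge M_0$ is a power of $4$, then the iterate after $k$ cycles satisfies*

$$\|U^{(k)}-U^h\|_V\le C\,2^{-k}\|U^0-U^h\|_V .$$

*For fixed $M$, the iteration count is thus $O(\log(H/h)\log(1/\varepsilon))$, uniformly in the number of subdomains.* □

The constants $C$ and $M_0$ do not depend on $\Omega$. For the Helmholtz equation we may therefore measure lengths in wavelengths, and the wavenumber then enters only through $H_0$.

## 6. An example.

We show that the logarithm in Theorem 4.2 cannot be avoided by any choice of weights. Let $\Omega=(-1,1)\times(0,1)$, $\Gamma_D=\partial\Omega$, and $f=0$. Take the two unit squares as subdomains, with diffusion coefficients $5$ and $1/5$. Let the meshes and inner products be symmetric about the interface. Assumption 1 holds, and $U^h=0$.

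Here $S=\operatorname{diag}(5S_0,S_0/5)$, where $S_0$ is self-adjoint and $(S_0v,v)\approx\|v\|_{1/2}^2$. By the min-max principle, $S_0$ has orthonormal eigenvectors $v_1,\dots,v_J$ with eigenvalues $\mu_\ell\approx2^\ell$. These modes evolve independently.

Consider one eigenpair $(\mu,v)$. Write the data from Step 0 as $\lambda(v,v)$ and $g\mu(v,-v)$, and put $\tau=\delta/\mu^2$. Step 1 gives the trace $(u_1v,u_2v)$, and the next Step 0 gives $(\lambda',g')$, where

$$u_1=\frac{\tau\lambda+5g}{\tau+25},\quad u_2=\frac{\tau\lambda-g/5}{\tau+1/25},\quad\lambda'=\frac{u_1+u_2}2,\quad g'=\frac{5u_1-u_2/5}2 .$$

With $\epsilon=\min(\tau,1/\tau)$, it follows that

$$(\lambda',g')=O\big(\epsilon(|\lambda|+|g|)\big)+\begin{cases}\big(\lambda,\tfrac{12}5\lambda\big),&\tau\ge1,\\[2pt] \big(-\tfrac{12}5g,\,g\big),&\tau<1.\end{cases}\tag{6.1}$$

Let $\Theta=\min(|\lambda|,|g|)$. A continuous initial iterate has $g=\frac{12}5\lambda$, and so $\max(|\lambda|,|g|)\le3\Theta$. By (6.1), a step with small $\epsilon$ preserves this inequality and gives $\Theta'\ge(1-C\epsilon)\Theta$. Hence there is $c_1>0$ such that $\Theta$ keeps at least half of its initial value as long as the sum of the $\epsilon$'s is at most $c_1$. The energy of the mode is at least a constant times $\mu\Theta^2$, and the two are comparable initially.

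Now take $\gamma U^0=\sum_\ell\mu_\ell^{-1/2}(v_\ell,v_\ell)$, so that all $J$ modes have the same energy. For every $\delta>0$,

$$\sum_{\ell=1}^J\min(\delta/\mu_\ell^2,\mu_\ell^2/\delta)\lesssim1 .$$

After $n\le cJ$ steps, with $c$ small, at least half of the modes therefore have a sum of $\epsilon$'s at most $c_1$.

For a constant weight, the product of the $\epsilon$'s of the modes $1$ and $J$ is at most $\mu_1^2/\mu_J^2\lesssim4^{-J}$. So one of them is $O(2^{-J})$, and we start from that mode. This proves the following.

**THEOREM 6.1.** *For this example and the algorithm of section* 3.1, *there is $c>0$, independent of $h$, such that the following hold.*

- (i) *There is a continuous initial iterate for which $\|U^n-U^h\|_V\ge c\|U^0-U^h\|_V>0$ for all $n\le c\log(H/h)$ and all sequences of positive weights, including adaptively chosen ones.*
- (ii) *For every constant weight, there is a continuous initial iterate for which the same inequality holds for all $n\le cH/h$.* □

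## 7. Generalizations and conclusions.

Under the stated stability assumptions, the scalar weight in the $L^2$ functional can take the place of a hierarchy of interface grids. A cycle of weights gives an iteration count of order $\log(H/h)$ without coercivity, smooth coefficients, or a special treatment of cross points. A coarse space makes this count independent of the number of subdomains when $H$ is small enough. Theorem 3.5 uses only (A1)–(A4), so it applies to any other discretization for which these conditions can be checked.

Several limitations remain. We have not computed $M_0$ or $H_0$, and we report no numerical experiments. The constants in Theorem 4.2 depend on the partition and the coefficients, including the wavenumber. Theorem 6.1 concerns the iteration of section 3.1 and does not cover relaxation, Krylov acceleration, or nonlocal norms. The sequential version of the algorithm, nonmatching meshes, Maxwell's equations, and nonlinear problems are not treated here.
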